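# Sequential Estimation in Networks at Centralized Accuracy by Signaling Through the Sampling Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller samples the agents of a network one at a time, at cost $c$ per measurement, and each agent estimates the parameters that it observes. For a cost that penalizes error and disagreement, Sihag, Heydari and Tajer proposed $Q/t$ as the optimal value after $t$ measurements. This paper replaces $Q$ by the constant $V$ of a fusion center that holds all the data, with almost sure convergence. Whenever a parameter is shared $V<Q$, and the ratio $Q/V$ is unbounded over networks. We assume a uniformly regular additive-noise model, a smooth prior with finite moments and Fisher information, a schedule that all agents see, and that no agent observes every parameter. The policy conveys a pooled estimate through the order of its selections. The resulting strategy is asymptotically pointwise optimal for the original cost in linear networks, and for the cost conditioned on all the data in nonlinear ones. Its Bayes risk exceeds the centralized optimum by $O(c\log(1/c))$, and by $O(c)$ when the optimal allocation is Lipschitz in the parameters. An example shows that a gap of order $c$ is unavoidable when the schedule is the only channel to the agents.**

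## I. INTRODUCTION

In power grids, camera arrays and other sensing networks, each device measures a few components of a large unknown state, and neighboring devices overlap. When measurements are costly, the network must decide which device to read, when to stop, and how each device should use what the others have learned. A fusion center that holds every measurement is the natural benchmark for these decisions.

This paper studies the formulation of Sihag, Heydari and Tajer [1]. Each agent is charged its mean squared error conditioned on its own measurements and on the sampling schedule, and the network is also charged for disagreement. The main theorem of [1] states that, under a randomized policy, $t$ times this cost converges in probability to a constant $Q(X)$ that depends on the parameter vector $X$. Weak asymptotic pointwise optimality is deduced from it.

The constant $Q$ does not account for the information in the schedule itself. Reordering a few measurements costs nothing and conveys a bit to every agent. We use these bits to maintain a common estimate within $O(1/t)$, in every moment, of an efficient pooled estimate. Under the conditions of Section II, this gives three results.

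1. The normalized cost converges almost surely to the centralized constant $V(X)$, which is below $Q(X)$ whenever a parameter is shared. No strategy has a limit with smaller mean. In linear networks the strategy is pointwise optimal, even against competitors that change the estimators and stop with hindsight (Theorem 1).
2. The Bayes risk is $2\sqrt c\,\mathbb E\sqrt{V(X)}+O(c\log(1/c))$, and the remainder is $O(c)$ when the optimal allocation is Lipschitz. No centralized strategy is more than $O(c)$ below the leading term (Theorem 2).
3. Examples show that the order-$c$ gap to the fusion center, the logarithm in the expansion, and the linearity assumption in item 1 cannot be removed in general (Theorem 3).

Asymptotic pointwise optimality was introduced by Bickel and Yahav [2], and was extended to a choice among experiments in [3] and [4]. More recently, [5] treats shared and private parameters under constraints on the posterior cost, and [6] proves asymptotic optimality of greedy selection for a vector parameter. These guarantees are of first order and concern a single estimator that sees all the data. Excess risk $O(c)$ or smaller is known for a scalar parameter and one experiment [7], [8], and a second-order analysis of allocation between two normal populations appears in [9]. For fixed budgets, second-order results are available for linear regression with unknown variances [10] and for designs based on observed information [11]. Theorem 2 differs in allowing nonlinear experiments with shared parameters, optional stopping, and optimal allocations that are nonunique or omit agents. It also constrains the information of the agents. Centralized efficiency is reached in [12] and [13] through explicit messages and without a choice of experiments.

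Several ingredients are borrowed. Signaling through actions goes back to Witsenhausen [14] and is used in coordination [15] and multiplayer bandits [16]. Encoding by order is the idea of permutation modulation [17]. We also use Elias codes [18], one-step estimation [19], the tracking rule of [20], and the optimality conditions of design theory [21]. The lower bounds follow the van Trees method with a matrix weight, as in Gill and Levit [22].

## II. MODEL AND FORMULATION

### A. Data Model

There are $K$ agents and a parameter vector $X\in\mathbb R^m$ with prior density $\pi$. Agent $i$ observes the coordinates in a nonempty set $\mathcal I_i$. Let $\mathcal S_j=\{i:j\in\mathcal I_i\}$, $w_j=|\mathcal S_j|$ and $W=\operatorname{diag}(w_1,\dots,w_m)$. At time $t$ a policy $\mu$ selects an agent $u(t)$ on the basis of all past data, and that agent measures

$$Y_t=g_{u(t)}(X)+N_t,\qquad N_t=N_t^{u(t)}.\tag{1}$$

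The function $g_i$ depends only on the coordinates in $\mathcal I_i$. The noise vectors $N_t^i$ are independent of each other and of $X$, and their laws depend only on $i$.

The *schedule* is $\mathcal U^t=(u(1),\dots,u(t))$. Let $\mathcal F_t$ be generated by all data up to time $t$ and any independent randomization. Let $\mathcal G_t^i$ be generated by $\mathcal U^t$ and the measurements of agent $i$ up to time $t$. We assume the following throughout.

- **C1.** $N_t^i$ has mean zero, moments of all orders, and density $e^{-\psi_i}$. Here $\psi_i\in C^3$, and its first three derivatives are $O((1+|y|)^\alpha)$ for some $\alpha\ge0$.
- **C2.** On a closed convex set $\Theta$, each $g_i$ is $C^3$ with bounded derivatives of orders one to three. There are $\kappa>0$ and matrices $P_i$ with $\sum_iP_i^\top P_i\succ0$ such that
$$\kappa|P_i(x-z)|\le|g_i(x)-g_i(z)|\le|P_i(x-z)|,\qquad x,z\in\Theta.\tag{2}$$
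- **C3.** $\pi\in C^1(\mathbb R^m)$ has moments of all orders, and $\rho=\nabla\log\pi(X)$ satisfies $\mathbb E|\rho|^2<\infty$. For some $r_0>0$, the $r_0$-neighborhood of the support of $\pi$ lies in $\Theta$.
- **C4.** No agent observes all $m$ parameters.

Conditions C1–C3 cover linear Gaussian networks that identify $X$ collectively, even if no agent identifies its own parameters. For compact $\Theta$, C2 holds if every parameter is observed and each $g_i$ is a smooth injective immersion in its own coordinates. The coordinates of $X$ may be dependent.

### B. Problem Formulation

A set of estimators $\Delta$ specifies $\mathcal F_t$-measurable estimates $\hat X_j^i(t)$ for $j\in\mathcal I_i$. The cost of [1] is

$$J(t,\mu,\Delta)=\sum_i\sum_{j\in\mathcal I_i}\mathbb E\big[(X_j-\hat X_j^i(t))^2\mid\mathcal G_t^i\big]+\frac12\sum_j\sum_{i,k\in\mathcal S_j}\big(\hat X_j^i(t)-\hat X_j^k(t)\big)^2.\tag{3}$$

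Let $L(t)$ be the realized loss, that is, (3) without the conditional expectations. Let $J_{\mathcal F}(t,\mu,\Delta)=\mathbb E[L(t)\mid\mathcal F_t]$. A strategy with an $\mathcal F_t$-stopping time $T\ge1$ has Bayes risk

$$R(c)=\mathbb E[L(T)+cT].\tag{4}$$

If $T$ is a stopping time of the schedule, then $R(c)=\mathbb E[J(T,\mu,\Delta)+cT]$. The infimum of (4) over all strategies is the centralized optimum $R^*(c)$.

The estimators $\Delta^*$ of [1] solve a linear system, whose solution is

$$\hat X_j^i(t)=\frac1{1+w_j}\Big(\mathbb E[X_j\mid\mathcal G_t^i]+\sum_{l\in\mathcal S_j}\mathbb E[X_j\mid\mathcal G_t^l]\Big).\tag{5}$$

The constant $Q$ is defined when the Fisher matrix of each agent $l$, restricted to $\mathcal I_l$, is invertible. Write $\sigma_{lj}^2(x)$ for the diagonal entries of the inverse. Inserting the weights (5) in [1, (14)–(16)] gives each term $\sigma^2_{lj}/p_l$ the coefficient $[(w_j+3)+(w_j-1)]/(1+w_j)^2$. Hence

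$$Q(x)=\min_p\sum_j\frac{2}{1+w_j}\sum_{l\in\mathcal S_j}\frac{\sigma_{lj}^2(x)}{p_l},\tag{6}$$

where $p$ ranges over probability vectors on the agents.

## III. SEQUENTIAL DECISION RULES

Let $I_i(x)$ be the $m\times m$ Fisher matrix of one measurement of agent $i$, and let $n_i(t)$ count the measurements of that agent. Let $S_t(x)$ be the gradient of the log-likelihood of $Y_1,\dots,Y_t$, and put $H_t(x)=\sum_in_i(t)I_i(x)$. Define

$$M(x,p)=\sum_ip_iI_i(x),\qquad v(x,p)=\operatorname{tr}\big(WM(x,p)^{-1}\big),\qquad V(x)=\min_pv(x,p),\tag{7}$$

with $v=\infty$ for singular $M$. Fix a measurable minimizer $p(x)$ and set $M_*(x)=M(x,p(x))$. Outside $\Theta$, the functions $I_i$, $H_t$ and $V$ are evaluated at the nearest point of $\Theta$. The letter $C$ denotes positive constants that depend only on the model and on the fixed design choices below.

### A. Estimator Design

Time is divided into blocks of a fixed length $\ell$. Start from a fixed point $\tilde\theta_0=\theta_0=Z_0\in\Theta$. After block $k\ge1$ the controller computes

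$$\tilde\theta_k\in\arg\min_{z\in\Theta}\sum_i\Big|\sum_{s\le k\ell:\,u(s)=i}(Y_s-g_i(z))\Big|,\qquad\theta_k=\tilde\theta_k+H_{k\ell}(\tilde\theta_k)^{-1}S_{k\ell}(\tilde\theta_k).\tag{8}$$

Each block will carry one bit. Fix a prefix-free binary code on $\mathbb Z^m$ in which $\nu$ has length at most $C\log(2+|\nu|)$ [18]. Messages are sent back to back, starting from $\tau_0=0$. Message $r$ is an integer vector $\nu_r$ nearest to $(\tau_r+1)(\theta_{\tau_r}-Z_{\tau_r})$, and its codeword occupies blocks $\tau_r+1,\dots,\tau_{r+1}$. The *public estimate* is

$$Z_k=Z_{\tau_r}\quad(\tau_r\le k<\tau_{r+1}),\qquad Z_{\tau_{r+1}}=Z_{\tau_r}+\frac{\nu_r}{\tau_r+1}.\tag{9}$$

Under the proposed estimators $\Delta^\circ$, each agent reports at time $t$ its coordinates of $Z_{\lfloor t/\ell\rfloor}$. The agents therefore agree exactly.

**Remark 1.** One can also read (3) with $\hat X_j^i$ held fixed while $X_j$ is integrated over the posterior of agent $i$. Lemma 1 and Theorem 1 hold under both readings. The readings coincide for $\Delta^\circ$. Under the second, each error term is at least $\operatorname{Var}(X_j\mid\mathcal G_t^i)$, to which our lower bounds apply.

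**Lemma 1.** *For every policy $\mu$ there is a random variable $\Xi\ge1$ such that, for all estimators $\Delta$, almost surely*

$$J_{\mathcal F}(t,\mu,\Delta)\ge\frac{V(X)}{t+C\,\Xi\,t^{3/4}}\qquad\text{for all }t\ge1.\tag{10}$$

*Here $\mathbb P(\Xi>\lambda)\le C/\lambda$, and the constants do not depend on $\mu$. If every $g_i$ is affine, then (10) also holds for $J$.*

### B. Stopping Rule and Control Policy

**1) Control policy $\mu^\circ$.** The controller keeps a vector of credits, initially zero. To fill each of the $\ell$ slots of block $k+1$, it adds $p(\tilde\theta_k)$ to the credits, assigns the slot to an agent with the largest credit, and subtracts one from that credit. It then reads the assigned agents in *increasing order of index to send 0*, and in *decreasing order to send 1*.

After each slot the credits exceed $-1$ and sum to zero, so

$$\Big|n_i(k\ell)-\ell\sum_{j<k}p_i(\tilde\theta_j)\Big|\le K.\tag{11}$$

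By Lemma 2 in Appendix A, we can fix $\ell$ so large that

$$\ell M(x,p(z))-2K\sum_iI_i(x)\succeq\mathrm{Id}\qquad\text{for all }x,z\in\Theta.\tag{12}$$

Every block then has Fisher information at least $\mathrm{Id}$, and $H_{k\ell}\succeq k\,\mathrm{Id}$. Each $I_i$ is singular by C4, so every block contains two distinct agents and its bit can be read. Thus $Z_k$ is a function of $\mathcal U^{k\ell}$. The policy does not depend on $c$.

**2) Stopping time $T^\circ$.** With $V_{\min}=\inf_\Theta V>0$, set

$$k_c=\Big\lceil\frac{\sqrt{V_{\min}/c}}{4\ell}\Big\rceil,\qquad k^\circ=\max\Big\{2k_c,\Big\lceil\frac{\sqrt{V(Z_{k_c})/c}}{\ell}\Big\rceil\Big\},\qquad T^\circ=\ell k^\circ.\tag{13}$$

Every agent can compute $T^\circ$ from the schedule.

## IV. PERFORMANCE ANALYSIS

Almost sure statements refer to the joint law of $X$ and the data. They therefore hold under $\pi$-almost every parameter value. The proofs are in the appendices.

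**Definition 1.** *For a strategy $(\mu,\Delta,T)$, consider the ratio*

$$\frac{J(T,\mu,\Delta)+cT}{\inf_{t\ge1}\{J(t,\mu',\Delta')+ct\}}.\tag{14}$$

*The strategy is asymptotically pointwise optimal (APO) for $J$ if two properties hold as $c\to0$. For every fixed $(\mu',\Delta')$, the upper limit of (14) is at most one almost surely. For every $(\mu',\Delta')$ depending on $c$ and every $\epsilon>0$, the probability that (14) exceeds $1+\epsilon$ tends to zero. The definition for $J_{\mathcal F}$ is the same.*

This implies the weak optimality of [1, Definition 1], where the competitor keeps the same estimators and uses a stopping time.

**Theorem 1.** *Assume C1–C4.*

*(a) Almost surely,*

$$t\,J(t,\mu^\circ,\Delta^\circ)\longrightarrow V(X).\tag{15}$$

*The quantities $tJ_{\mathcal F}(t,\mu^\circ,\Delta^\circ)$ and $tJ(t,\mu^\circ,\Delta^*)$ have the same almost sure limit.*

*(b) Whenever $Q$ is defined, $V\le Q$ on $\Theta$. The inequality is strict everywhere if some $w_j\ge2$.*

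*(c) The strategy $(\mu^\circ,\Delta^\circ,T^\circ)$ is APO for $J_{\mathcal F}$. If every $g_i$ is affine, it is also APO for $J$.*

*(d) If $tJ(t,\mu,\Delta)\to Q'$ in probability for some $\mu$ and $\Delta$, then $\mathbb EQ'\ge\mathbb EV(X)$.*

**Remark 2.** Parts (a) and (b) show that $Q$ is not a lower bound over all policies, contrary to [1, Lemma 1]. The convergence in [1, Theorem 1] also needs correction. In a linear Gaussian network, the policy of [1] samples independently from a fixed positive vector. For distinct $i,k\in\mathcal S_j$, (5) then shows that $\sqrt t(\hat X_j^i-\hat X_j^k)$ has a nondegenerate normal limit. So $tJ$ exceeds any fixed level with probability bounded away from zero, and it has no constant limit. No result of [1] is used below.

**Theorem 2.** *Assume C1–C4, and let $R^\circ(c)$ be the risk of $(\mu^\circ,\Delta^\circ,T^\circ)$. For all small $c$,*

$$2\sqrt c\,\mathbb E\sqrt{V(X)}-Cc\ \le\ R^*(c)\ \le\ R^\circ(c)\ \le\ 2\sqrt c\,\mathbb E\sqrt{V(X)}+Cc\log(1/c).\tag{16}$$

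*If the chosen minimizer $p(\cdot)$ is Lipschitz, the logarithm can be deleted, and so $R^\circ(c)-R^*(c)\le Cc$. A Lipschitz choice exists if every $g_i$ is affine, or if $|\sum_ia_iI_i(x)|\ge|a|/C$ for all $a\in\mathbb R^K$ and $x\in\Theta$.*

The last condition holds, for example, when each $g_i$ depends on a parameter on which no other $g_k$ depends. In the Lipschitz case, the whole excess over the optimal fusion center is the price of a bounded number of measurements, out of order $c^{-1/2}$.

**Theorem 3.** *Each of the following occurs in some network satisfying C1–C4.*

*(a) The $g_i$ are linear, and $R(c)\ge R^*(c)+c/C$ for small $c$ whenever $T$ is a stopping time of the schedule and each $\hat X_j^i(t)$ is $\mathcal G_t^i$-measurable.*

*(b) $R^*(c)\ge2\sqrt c\,\mathbb E\sqrt{V(X)}+c\log(1/c)/C$ for small $c$.*

*(c) No pair $(\mu,\Delta)$ has a limit in probability $Q'$ of $tJ$ such that $\mathbb P(tJ(t,\mu',\Delta')\ge Q'-\epsilon)\to1$ for all $\mu'$, $\Delta'$ and $\epsilon>0$.*

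## V. NUMERICAL EVALUATION

We evaluate both constants exactly on the four-agent topology of [1], in which $\mathcal I_1=\{1,2\}$, $\mathcal I_2=\{2,3,4\}$, $\mathcal I_3=\{3,5\}$ and $\mathcal I_4=\{4,6\}$. The priors are independent and Gaussian. Each agent measures its coordinates in white Gaussian noise, with variance $\sigma^2$ for agent 2 and variance one for the others.

Formula (6) gives $Q=(\sqrt{15}+\sqrt2\,\sigma)^2$. In (7), symmetry and convexity allow $p_1=p_3=p_4=a$ and $p_2=1-3a$, so that $v=3/a+6/(a+p_2/\sigma^2)$. Minimizing over $0<a\le1/3$ gives

$$V=\big(\sqrt{9-3\sigma^2}+\sqrt6\,\sigma\big)^2\quad(\sigma^2\le2),\qquad V=27\quad(\sigma^2\ge2).$$

| $\sigma^2$ | 0.1 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| $Q$ | 18.66 | 27.95 | 34.49 | 69.64 | 324.54 |
| $V$ | 13.87 | 24 | 27 | 27 | 27 |
| $Q/V$ | 1.35 | 1.16 | 1.28 | 2.58 | 12.02 |

The ratio is unbounded as $\sigma\to\infty$. For $\sigma^2\ge2$, the policy $\mu^\circ$ never samples agent 2, which learns its parameters entirely from the order in which the others are read.

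## VI. CONCLUSION

Under C1–C4, the sampling order alone gives every agent the asymptotic accuracy of a fusion center. The excess Bayes risk is at most the cost of logarithmically many measurements, and of boundedly many when the optimal allocation is Lipschitz. Theorem 3(b) shows that the logarithm belongs in the expansion (16). Whether it is ever needed in the difference $R^\circ-R^*$ is left open.

## APPENDIX A: PRELIMINARIES

Write $S_t=S_t(X)$ and $H_t=H_t(X)$, and let $\|\cdot\|_q$ be the $L^q$ norm. For matrices, $|\cdot|$ is the Frobenius norm. The coordinate vectors are $\mathbf e_j$.

**Information matrices.** Integration by parts under C1 gives $\mathbb E\nabla\psi_i=0$ and $\Lambda_i:=\mathbb E[\nabla\psi_i\nabla\psi_i^\top]=\mathbb E\nabla^2\psi_i\succ0$. Thus $I_i=Dg_i^\top\Lambda_iDg_i$. By (2), $\kappa|P_ih|\le|Dg_i(x)h|\le|P_ih|$. In particular, the first and second derivatives of $g_i$ vanish along $\ker P_i$. Consequently, on $\Theta$,

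$$C^{-1}P_i^\top P_i\preceq I_i(x)\preceq CP_i^\top P_i,\qquad|I_i(x)-I_i(z)|\le C|g_i(x)-g_i(z)|.\tag{17}$$

**Moments.** Define

$$A_t=1+\frac1{\sqrt t}\Big(|S_t|+|\nabla S_t+H_t|+\sum_i\Big|\sum_{s\le t:\,u(s)=i}N_s\Big|\Big)+\frac1t\sum_{s\le t}(1+|N_s|)^\alpha.$$

Given $X$, the processes $S_t$ and $\nabla S_t+H_t$ and the noise sums are martingales. Their increments have bounded conditional moments of every order. The inequalities of Burkholder and Doob therefore give, for every policy and all $n,q,\lambda\ge1$,

$$\mathbb E\Big[\max_{n\le t\le\lambda n}A_t^q\ \Big|\ X\Big]\le C_{q,\lambda}.\tag{18}$$

**Integration by parts.** Under any policy, the posterior density given $\mathcal F_t$ is proportional to $\pi$ times the likelihood. It is $C^1$, with logarithmic gradient $S_t+\rho$. The gradient of a function in $W^{1,1}(\mathbb R^m)$ integrates to zero, so

$$\mathbb E\big[\phi(X)(S_t+\rho)+\nabla\phi(X)\mid\mathcal F_t\big]=0.\tag{19}$$

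Here $\phi$ is any $C^1$ function, possibly depending on the data, for which $|\phi|(1+|S_t+\rho|)+|\nabla\phi|$ has finite posterior mean. The identity extends to finite stopping times by splitting on their values.

**The allocation.** Put $B=M_*^{-1}/\sqrt V$ and $\gamma_i=1-\operatorname{tr}(WBI_iB)$. The derivative of $v(x,\cdot)$ at $p(x)$ toward the $i$th vertex of the simplex is $V(x)\gamma_i(x)$. This yields the usual optimality conditions [21]:

$$\gamma_i(x)\ge0,\qquad\sum_ip_i(x)\gamma_i(x)=0,\qquad\operatorname{tr}(WB)=\sqrt V.\tag{20}$$

The error of allocating for $z$ when the parameter is $x$ is measured by

$$\varepsilon(x,z)=\sum_ip_i(z)\gamma_i(x)+|M(x,p(z))-M_*(x)|^2.$$

The next lemma shows that this error is quadratic on average, even if $p(\cdot)$ is discontinuous.

**Lemma 2.** *The function $V$ is Lipschitz and bounded above and away from zero. For $x,z\in\Theta$ we have $M(x,p(z))\succeq\mathrm{Id}/C$ and*

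$$\varepsilon(x,z)\le C\,[v(x,p(z))-V(x)]\le C|x-z|.\tag{21}$$

*For each $r>0$ there is a function $\omega_r$ with $\mathbb E\,\omega_r(X)\le Cr^2$ such that $\varepsilon(x,z)\le\omega_r(x)$ whenever $x\in\operatorname{supp}\pi$, $z\in\Theta$ and $|z-x|\le r$.*

*Proof.* Bounded information gives $V\ge1/C$, and the uniform allocation gives $V\le C$. Hence $M_*(z)\succeq\mathrm{Id}/C$. By (17), $M(x,p)\succeq\mathrm{Id}/C$ for all $x\in\Theta$ and all $p$ in the convex hull $\mathcal P$ of $\{p(z):z\in\Theta\}$. So $v$ has bounded first and second derivatives on $\Theta\times\mathcal P$. It follows that $V$ is Lipschitz. Also, for some $C_0$, all the functions $v(\cdot,p)-C_0|\cdot|^2$ with $p\in\mathcal P$ are concave, and so is their minimum $U=V-C_0|\cdot|^2$.

With $M=M(x,p(z))$ and $D=M-M_*(x)$, the resolvent identity gives

$$v(x,p(z))-V(x)=V(x)\sum_ip_i(z)\gamma_i(x)+\operatorname{tr}\big(WM_*^{-1}DM^{-1}DM_*^{-1}\big).$$

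This proves the first inequality in (21). The second follows from $v(z,p(z))=V(z)$ and the Lipschitz bounds.

Let $h=2\sqrt m\,r$. If $h>r_0$, a constant $\omega_r$ suffices because $\varepsilon$ is bounded. Otherwise, choose a supergradient $a$ of $U$ at $x$, and set $\Gamma(y)=U(x)+a^\top(y-x)-U(y)$. This function is convex and nonnegative. The concave function $v(\cdot,p(z))-C_0|\cdot|^2$ dominates $U$ and equals it at $z$. Applying its concavity at the midpoint $z$ of $x$ and $2z-x$ gives

$$v(x,p(z))-V(x)\le2U(z)-U(2z-x)-U(x)=\Gamma(2z-x)-2\Gamma(z)\le\Gamma(2z-x).$$

The point $2z-x$ lies in the convex hull of the points $x\pm h\mathbf e_j$. Therefore

$$\Gamma(2z-x)\le\sum_j\big[2U(x)-U(x+h\mathbf e_j)-U(x-h\mathbf e_j)\big].$$

Take $\omega_r$ to be $C$ times this sum. After a change of variables, the prior mean of the sum equals

$$2mC_0h^2+\sum_j\int[\pi(x+h\mathbf e_j)-\pi(x)]\,[V(x+h\mathbf e_j)-V(x)]\,dx.$$

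This is at most $Ch^2$, because $V$ is Lipschitz and $\int|\nabla\pi|=\mathbb E|\rho|<\infty$. ∎

**Lemma 3.** *Under $\mu^\circ$, let $d_k=k|\theta_k-\theta_{k-1}|$ and $\xi_k=2+\max_{1\le j\le k}d_j/(k-j+1)$. For $k\ge1$,*

$$|\tilde\theta_k-X|\le CA_{k\ell}/\sqrt k,\qquad|\theta_k-X-H_{k\ell}^{-1}S_{k\ell}|\le CA_{k\ell}^{\alpha+3}/k,\tag{22}$$

$$d_{k+1}\le C\big(|S_{(k+1)\ell}-S_{k\ell}|+A_{k\ell}^{\alpha+3}+A_{(k+1)\ell}^{\alpha+3}\big),\tag{23}$$

$$|Z_k-\theta_k|\le C\xi_k^2/k.\tag{24}$$

*For $t\ge\ell$, put $\delta_t=Z_{\lfloor t/\ell\rfloor}-X$, $\hat H_t=H_t(Z_{\lfloor t/\ell\rfloor})$ and $r_t=S_t-\hat H_t\delta_t$. Then, for every $q\ge1$,*

$$\|\delta_t\|_q\le C_q/\sqrt t,\qquad\|r_t\|_q\le C_q.\tag{25}$$

*Proof.* Let $t=k\ell$ and $h=\tilde\theta_k-X$. Comparing the criterion in (8) at $\tilde\theta_k$ and at $X$ gives $\kappa\sum_in_i|P_ih|\le2\sqrt tA_t$. By (12) and (17),

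$$k|h|^2\le h^\top H_th\le C|h|\sum_in_i|P_ih|.$$

This proves the first bound in (22). Taylor's formula and C1–C2 then give

$$|S_t(\tilde\theta_k)-S_t+H_th|\le\sqrt tA_t|h|+CtA_t(1+|h|)^\alpha|h|^2\le CA_t^{\alpha+3}.$$

Substitute this in (8), and use $|H_t(\tilde\theta_k)^{-1}|\le C/t$ and $|H_t(\tilde\theta_k)^{-1}-H_t^{-1}|\le C|h|/t$. The second bound in (22) follows. Subtracting consecutive expansions gives (23), since $|H_{(k+1)\ell}^{-1}-H_{k\ell}^{-1}|\le C/k^2$.

The proof of (24) is deterministic. Fix $k$, write $\xi=\xi_k$, and let $\tau_n\le k<\tau_{n+1}$. Message 0 has constant length because $\nu_0=0$. If $n=0$, then $k\le C$ and the claim is immediate. Otherwise put $a_r=\tau_{n+1}-\tau_r$ for $0\le r\le n$. For $r<n$ and $\tau_{r+1}\le l\le k$, (9) gives

$$(l+1)|\theta_l-Z_{\tau_{r+1}}|\le\frac{l+1}{\tau_r+1}\Big(\frac{\sqrt m}2+\sum_{j=\tau_r+1}^ld_j\Big)\le Ca_r^3\xi.\tag{26}$$

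Indeed, the ratio and the number of summands are at most $a_r$, and each $d_j$ is at most $a_r\xi$. Taking $l=\tau_{r+1}$ shows that message $r+1$ has length at most $C\log(\xi a_r)$. Summing lengths, and using that $a_r$ decreases in $r$, we get

$$a_{n-s}\le C(s+1)\log\big(\xi\,a_{\max(n-s-1,\,0)}\big),\qquad0\le s\le n.$$

Let $\beta=\max_sa_{n-s}/(s+1)^2\ge1$. At a maximizing $s$, we have $\beta(s+1)\le C\log(\xi\beta(s+2)^2)$. Hence $\beta\le C\log(\xi\beta)$, and so $\beta\le C\log\xi$. Thus $a_{n-1}\le C\log\xi$, and (26) with $r=n-1$ and $l=k$ proves (24).

By (18), (22), (23) and C3, $\sup_k\|d_k\|_q<\infty$. For $q\ge2$,

$$\mathbb E\xi_k^q\le C_q+C_q\sum_{j\le k}\frac{\mathbb Ed_j^q}{(k-j+1)^q}\le C_q.$$

For $k=\lfloor t/\ell\rfloor$, it follows that $\|\delta_t-H_{k\ell}^{-1}S_{k\ell}\|_q\le C_q/t$. Together with $|\hat H_t-H_{k\ell}|\le C+Ct|\delta_t|$ and $\|S_t-S_{k\ell}\|_q\le C_q$, this gives (25). ∎

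## APPENDIX B: PROOF OF LEMMA 1

Let $\mathcal G$ range over the filtrations $\mathcal F,\mathcal G^1,\dots,\mathcal G^K$, and set

$$\Xi=1+\max_{\mathcal G}\sup_{t\ge1}\Big\{t^{-1/4}\big(A_t+\mathbb E[A_t\mid\mathcal G_t]\big)+\mathbb E[|\rho|^2\mid\mathcal G_t]\Big\}.$$

The tail bound follows by summing eighth moments for the first term and applying Doob's maximal inequality to the second.

Let $F=\mathrm{Id}+\mathbb E[(S_t+\rho)(S_t+\rho)^\top\mid\mathcal G_t]$. For any $\mathcal F_t$-measurable estimate, (19) gives $\mathbb E[(\hat X_j-X_j)(S_t+\rho)\mid\mathcal F_t]=\mathbf e_j$. Expand the square of $\hat X_j-X_j-\mathbf e_j^\top F^{-1}(S_t+\rho)$, and condition on $\mathcal F_t$ and then on $\mathcal G_t$. This yields

$$\mathbb E[(\hat X_j-X_j)^2\mid\mathcal G_t]\ge[F^{-1}]_{jj}.\tag{27}$$

For a unit vector $a$, let $y=a^\top(F-\mathrm{Id})a$. By (19) with $\phi=a^\top S_t$ and the Cauchy–Schwarz inequality,

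$$y\le a^\top\mathbb E[H_t\mid\mathcal G_t]a+t^{3/4}\Xi+\sqrt{y\Xi}.$$

This first gives $y\le Ct\,\Xi$, and then $F\preceq\mathbb E[H_t\mid\mathcal G_t]+C\Xi t^{3/4}\mathrm{Id}$.

If the $g_i$ are affine, $H_t$ is a function of the schedule, so $\mathbb E[H_t\mid\mathcal G_t]=H_t$. In general, (17) gives

$$|H_t(x)-H_t(z)|\le C\sum_i\Big(\Big|\sum_{s\le t:\,u(s)=i}(Y_s-g_i(x))\Big|+\Big|\sum_{s\le t:\,u(s)=i}(Y_s-g_i(z))\Big|\Big).$$

Take $x=X$ and integrate $z$ over the posterior. This shows that $|\mathbb E[H_t\mid\mathcal F_t]-H_t|\le C\Xi t^{3/4}$.

Since $\sum_iI_i\succeq\mathrm{Id}/C$, in both cases of the lemma we obtain

$$F\preceq\sum_i\big(n_i(t)+C\Xi t^{3/4}\big)I_i(X).$$

Sum (27) over the agents and their coordinates. Normalizing the weights in the last display and using (7) gives (10). ∎

## APPENDIX C: PROOF OF THEOREM 1

**(a)** By (18), (22), (25) and the Borel–Cantelli lemma, $\tilde\theta_k\to X$ and $Z_k\to X$ almost surely. Then (11) and (21) give $\hat H_t/t\to M_*(X)$.

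Let $\mathcal G$ be one of $\mathcal F,\mathcal G^1,\dots,\mathcal G^K$. The matrix $\hat H_t$ is a function of the schedule, so it is $\mathcal G_t$-measurable. Applying (19) to the coordinates of $\delta_t$ gives

$$\mathbb E[\delta_t\delta_t^\top\mid\mathcal G_t]\,\hat H_t=\mathrm{Id}-\mathbb E[\delta_t(r_t+\rho)^\top\mid\mathcal G_t].\tag{28}$$

By (25), the term containing $r_t$ has fourth moment $O(t^{-2})$, so it tends to zero almost surely. The squared norm of the term containing $\rho$ is at most $\mathbb E[|\delta_t|^2\mid\mathcal G_t]\,\mathbb E[|\rho|^2\mid\mathcal G_t]$. The first factor has second moment $O(t^{-2})$, and the second is a convergent martingale. Hence $t\,\mathbb E[\delta_t\delta_t^\top\mid\mathcal G_t]\to M_*(X)^{-1}$ almost surely. There is no disagreement cost, so summing diagonal entries proves both limits for $\Delta^\circ$.

For $\Delta^*$, (19) with $\phi=1$ gives $\hat H_t\mathbb E[\delta_t\mid\mathcal G_t^l]=-\mathbb E[r_t+\rho\mid\mathcal G_t^l]$. The variable

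$$\eta=\max_l\sup_{t\ge\ell}t^{-1/4}\,\mathbb E\big[|r_t|+|\rho|\ \big|\ \mathcal G_t^l\big]$$

is in $L^2$, by (25) with $q=8$ and Doob's inequality. Every local posterior mean, and hence every estimate (5), is within $C\eta t^{-3/4}$ of the public estimate. Both $t^{-1/2}\eta^2$ and $t^{-1/2}\mathbb E[\eta^2\mid\mathcal G_t^i]$ tend to zero almost surely. The limit is therefore unchanged, under either reading in Remark 1.

**(b)** The Cauchy–Schwarz inequality gives $I_l\succeq\mathbf e_j\mathbf e_j^\top/\sigma_{lj}^2$ for $l\in\mathcal S_j$. For any positive $p$, it follows that

$$w_j[M(x,p)^{-1}]_{jj}\le\frac{w_j}{\sum_{l\in\mathcal S_j}p_l/\sigma_{lj}^2}\le\frac1{w_j}\sum_{l\in\mathcal S_j}\frac{\sigma_{lj}^2}{p_l}.$$

Sum over $j$ at the minimizer of (6). The claim follows because $1/w\le2/(1+w)$, strictly for $w\ge2$.

**(c)** By (13), $\sqrt c\,T^\circ\to\sqrt{V(X)}$ almost surely. By (a), the numerator of (14) is $(2+o(1))\sqrt{cV(X)}$.

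The denominator is at least $2\sqrt{cV(X)}-C\Xi c^{5/8}$. For $t\ge2\sqrt{V(X)/c}$, the sampling cost alone gives this bound. For smaller $t$, put $t'=t+C\Xi t^{3/4}$, and use Lemma 1 with $V/t'+ct'\ge2\sqrt{cV}$. Both requirements of Definition 1 follow, since $\Xi$ is finite and its tail bound is uniform over policies.

**(d)** Let $\bar V=\sup V$ and $y_j(t)=\min\{t\operatorname{Var}(X_j\mid\mathcal F_t),\bar V\}$. Lemma 1, applied to the posterior mean, gives $\liminf_t\sum_jw_jy_j(t)\ge V(X)$. Moreover,

$$\min\{tJ,\ \bar V\operatorname{tr}W\}\ge\sum_i\sum_{j\in\mathcal I_i}\mathbb E[y_j(t)\mid\mathcal G_t^i].$$

Take expectations. Bounded convergence on the left and Fatou's lemma on the right give $\mathbb EQ'\ge\mathbb EV(X)$. ∎

## APPENDIX D: PROOF OF THEOREM 2

Write $|y|_W^2=y^\top Wy$. Both bounds come from one identity, in which $B$, $V$ and $\gamma_i$ are evaluated at $X$.

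**Lemma 4.** *There is a square-integrable vector $b=b(X)$, depending only on the model, with the following property. For every policy, every integrable stopping time $T$, and every square-integrable $\mathcal F_T$-measurable estimate with error $\delta=\hat X-X$,*

$$\mathbb E\big[|\delta|_W^2+cT\big]=2\sqrt c\,\mathbb E\sqrt V-c\,\mathbb E|b|_W^2+c\,\mathbb E\sum_in_i(T)\gamma_i+\mathbb E\big|\delta-\sqrt c\,(BS_T+b)\big|_W^2.\tag{29}$$

*Proof.* Optional stopping gives $\mathbb E[S_T\mid X]=0$ and $\mathbb E[S_TS_T^\top\mid X]=\mathbb E[H_T\mid X]$. In particular, $S_T\in L^2$.

Let $B_h$ be the mollification of $B$ at radius $h<r_0$. By Lemma 2, $|B(z)-B(x)|\le C(|z-x|+\sqrt{\varepsilon(x,z)})$. Hence, on the support of $\pi$, $B_h\to B$ uniformly and $|\nabla B_h|\le C(1+\sqrt{\omega_h}/h)$. The vectors $b_h=B_h\rho+\operatorname{div}B_h$, with the divergence taken along rows, are therefore bounded in $L^2(\pi)$. Let $b$ be a weak limit along a sequence $h\to0$.

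Apply the $l$th coordinate of (19) to $\phi=(\delta^\top WB_h)_l$ and sum over $l$. This gives

$$\mathbb E[\delta^\top W(B_hS_T+b_h)]=\mathbb E\operatorname{tr}(WB_h).$$

In the limit, (20) yields $\mathbb E[\delta^\top W(BS_T+b)]=\mathbb E\sqrt V$. The optional stopping identities give

$$\mathbb E|BS_T+b|_W^2=\mathbb E\sum_in_i(T)(1-\gamma_i)+\mathbb E|b|_W^2.$$

Expanding the last term of (29) completes the proof. ∎

**Lower bound.** A strategy of finite risk has $\mathbb ET<\infty$. Replacing all its estimates by $\mathbb E[X\mid\mathcal F_T]$ does not increase the risk. The last two terms of (29) are nonnegative, which proves the first inequality in (16).

**Upper bound.** Let $T=T^\circ$ and $\delta=Z_{k^\circ}-X$. By (29), it suffices to show that

$$\|\delta-\sqrt cBS_T\|_2\le C\sqrt c,\qquad\mathbb E\sum_in_i(T)\gamma_i\le C\log(1/c).\tag{30}$$

We have $k_c\asymp c^{-1/2}$ and $2k_c\le k^\circ\le\lambda k_c$ for a constant $\lambda$. Let $A_*$ be the maximum of $A_t$ over $\ell k_c\le t\le\lambda\ell k_c$, and let $\varepsilon_k=\varepsilon(X,\tilde\theta_k)$.

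On the event $s\le A_{k\ell}<s+1$, (22) gives $\varepsilon_k\le\omega_{C(s+1)/\sqrt k}(X)$. By (18) and the Cauchy–Schwarz inequality, $\mathbb E[A_*^2\mathbf 1\{A_{k\ell}\ge s\}\mid X]\le Cs^{-4}$. Lemma 2 then yields, for $k\ge1$,

$$\mathbb E\varepsilon_k\le\mathbb E[A_*^2\varepsilon_k]\le C\sum_{s\ge1}\frac{(s+1)^2}{s^4k}\le\frac Ck.\tag{31}$$

Summing over $k\le\lambda k_c$ and using (11) proves the second bound in (30).

For the first bound, write

$$\delta-\sqrt cBS_T=(Z_{k^\circ}-\theta_{k^\circ})+(\theta_{k^\circ}-X-H_T^{-1}S_T)+(H_T^{-1}-\sqrt cB)S_T.$$

*First term.* By (24), it is enough to bound $\mathbb E\xi_{k^\circ}^4$, and hence to bound $\mathbb E\sum_{j\le k^\circ}d_j^4/(k^\circ-j+1)^4$. The indices $j\le k_c$ contribute at most $Ck_c^{-3}$. For $k_c<j\le k^\circ$, (23) gives $d_j\le C(|S_{j\ell}-S_{(j-1)\ell}|+A_*^{\alpha+3})$. The variable $k^\circ$ is $\mathcal F_{\ell k_c}$-measurable, and these score increments have bounded fourth moments given $\mathcal F_{\ell k_c}$. The expected sum is thus bounded, and the first term has $L^2$ norm at most $C\sqrt c$.

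*Second term.* By (22), its norm is at most $C\sqrt cA_*^{\alpha+3}$, and (18) applies.

*Third term.* Put $t_*=\sqrt{V(X)/c}$, so that $\sqrt cB=(t_*M_*)^{-1}$. The norm of this term is at most

$$Cc\,|H_T-t_*M_*|\,|S_T|\le Cc^{3/4}A_*\Big(1+|T-t_*|+\sum_{1\le k\le\lambda k_c}\sqrt{\varepsilon_k}\Big),$$

where we used (11). For small $c$ the maximum in (13) is its second argument, so $|T-t_*|\le C+Cc^{-1/2}|Z_{k_c}-X|$. By (25), $\|T-t_*\|_4\le Cc^{-1/4}$. By (31), $\sum_{k\le\lambda k_c}\|A_*\sqrt{\varepsilon_k}\|_2\le Cc^{-1/4}$. The third term therefore has $L^2$ norm at most $C\sqrt c$. This proves (30) and (16).

**Lipschitz allocations.** If $p$ is Lipschitz, so are the $\gamma_i$. Fix $x$ and $i$ with $\gamma=\gamma_i(x)\in(0,1]$. By (20), $p_i(x)=0$. Also, $p_i(z)>0$ forces $\gamma_i(z)=0$, and hence $|z-x|\ge\gamma/C$. Thus

$$p_i(z)\gamma\le C\min\{\gamma|z-x|,\ |z-x|^3/\gamma\}.$$

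By (18) and (22), splitting the sum at $k=\gamma^{-2}$,

$$\sum_{k\ge1}\mathbb E[p_i(\tilde\theta_k)\gamma\mid X=x]\le C\sum_{k\ge1}\min\{\gamma k^{-1/2},\ \gamma^{-1}k^{-3/2}\}\le C.$$

The second bound in (30) then holds without the logarithm.

For affine $g_i$, the minimizer can be taken constant. Under the condition on $\sum_ia_iI_i$, we have $|p(z)-p(x)|^2\le C\varepsilon(x,z)$. By (21) and the optimality of $p(z)$ at $z$,

$$|p(z)-p(x)|^2\le C\big[v(x,p(z))-v(x,p(x))-v(z,p(z))+v(z,p(x))\big].$$

The mixed derivatives of $v$ are bounded on $\Theta\times\mathcal P$, so the right side is at most $C|x-z|\,|p(z)-p(x)|$. Hence $p$ is Lipschitz. ∎

## APPENDIX E: PROOF OF THEOREM 3

**(a)** Take the network of Section V. Both $u(t)$ and the event $\{T=t\}$ are $\mathcal F_{t-1}$-measurable. The last agent sampled shares a coordinate $j$ with another agent, whose estimate is then $\mathcal F_{t-1}$-measurable. The posterior precision of $X_j$ is at most $Ct$, and the last measurement increases it by at least $1/C$. Hence

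$$\operatorname{Var}(X_j\mid\mathcal F_{t-1})-\operatorname{Var}(X_j\mid\mathcal F_t)\ge\frac1{Ct^2}.$$

Comparison with the centralized posterior mean, under the same policy and stopping time, gives

$$R\ge R^*+\mathbb E[T^{-2}]/C\ge R^*+(\mathbb ET)^{-2}/C.$$

If $R\le R^*+c$, then $\mathbb ET\le C/\sqrt c$ by (16), and the claim follows. Otherwise it is immediate.

**(b)** Take two parameters and three agents, with standard normal prior and noise, and

$$g_1=x_1,\qquad g_2=x_1-\tfrac12\cos x_1,\qquad g_3=x_2.$$

Agents 1 and 2 have information $\iota_1=1$ and $\iota_2=(1+\frac12\sin x_1)^2$ about $X_1$. By (20), $\gamma_i=1-\iota_i/\max(\iota_1,\iota_2)$ for $i=1,2$. For $0<y\le1/4$, we thus have $\gamma_1\ge y/C$ at $x_1=y$, and $\gamma_2\ge y/C$ at $x_1=-y$.

By (16), it suffices to consider strategies with $R\le C\sqrt c$. Continue such a strategy after $T$ by sampling agent 1. Let $\zeta_s$ be the time of the $s$th measurement from agents 1 and 2, and put

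$$G_s=\mathbb E\big[\gamma_{u(\zeta_s)}(X)\mathbf 1\{\zeta_s\le T\}\big].$$

Let $y\in[1/(8\sqrt s),1/(4\sqrt s)]$. The laws of the history before $\zeta_s$ under $X_1=y$ and $X_1=-y$ have Kullback–Leibler divergence at most $2sy^2\le1/8$. By Pinsker's inequality, their common part $\chi_y$ has mass at least $3/4$.

That history determines whether $T<\zeta_s$. If so, it determines the final estimate of $X_1$, whose squared errors at $y$ and $-y$ sum to at least $2y^2$. If not, it determines $u(\zeta_s)$, which has $\gamma_{u(\zeta_s)}\ge y/C$ at one of the two values. Integrating over the stated range of $y$ gives

$$R\ge\frac1C\int y^2\chi_y(T<\zeta_s)\,dy,\qquad G_s\ge\frac1C\int y\,\chi_y(T\ge\zeta_s)\,dy.$$

Hence $sR+\sqrt s\,G_s\ge1/(C\sqrt s)$, that is, $G_s\ge1/(Cs)-\sqrt s\,R$. Summing over $s\le c^{-1/4}$ yields

$$\mathbb E\sum_in_i(T)\gamma_i\ge\log(1/c)/C-Cc^{1/8}.$$

Now apply (29) to the posterior mean.

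**(c)** Take three parameters and three agents, with standard normal prior and noise, and

$$g_1=x_1,\qquad g_2=(x_1+x_2,\ 2x_2-\sin x_2),\qquad g_3=x_3.$$

The Fisher matrices depend only on $x_2$ and are smallest at $x_2=0$. Thus $M(x,p(0))^{-1}\preceq M_*(0)^{-1}$. Since $p_2(0)>0$, the inequality between the $(1,1)$ entries is strict when $\cos x_2\ne1$.

Consider the competitor that fills its blocks using the constant vector $p(0)$, always reads them in increasing order, and has all agents report $\theta_k$. Its schedule is deterministic. The proofs of (22) and (25) apply with $\theta_k$ in place of $Z_k$, and so does (28) for $\mathcal G=\mathcal F$. Its error $\delta_t$ therefore satisfies $t\,\mathbb E[\delta_t\delta_t^\top\mid\mathcal F_t]\to M(X,p(0))^{-1}$ in $L^1$.

The data of agent 1 are independent of $X_2$. Its term in $tJ$ thus converges to the prior mean of $[M(X,p(0))^{-1}]_{11}$, which is strictly below $[M_*(0)^{-1}]_{11}$. Every other term is asymptotically at most its value at $x=0$. For some $\epsilon_0>0$, this competitor therefore has $tJ\le V(0)-\epsilon_0$ with probability tending to one.

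Suppose that a limit $Q'$ as in the statement exists. Comparison with this competitor and with (15) gives $Q'\le\min\{V(X),V(0)-\epsilon_0\}$ almost surely. By continuity of $V$, this implies $\mathbb EQ'<\mathbb EV(X)$, contradicting Theorem 1(d). ∎

## REFERENCES

[1] S. Sihag, J. Heydari, and A. Tajer, "Sequential estimation of distributed parameters in networks," in *Proc. Conference on Information Sciences and Systems*, 2018.

[2] P. J. Bickel and J. A. Yahav, "Asymptotically pointwise optimal procedures in sequential analysis," in *Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1967.

[3] V. J. Yohai, "Asymptotically optimal Bayes sequential design of experiments for estimation," *Annals of Statistics*, vol. 1, pp. 822–837, 1973.

[4] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," in *Proc. Allerton Conference*, 2013.

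[5] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Active sampling of multiple sources for sequential estimation," arXiv:2208.05406, 2022.

[6] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," arXiv:2402.08602, 2024.

[7] M. Alvo, "Bayesian sequential estimation," *Annals of Statistics*, vol. 5, pp. 955–968, 1977.

[8] M. Woodroofe, "A.P.O. rules are asymptotically non deficient for estimation with squared error loss," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 58, 1981.

[9] M. Woodroofe and J. Hardwick, "Sequential allocation for an estimation problem with ethical costs," *Annals of Statistics*, vol. 18, 1990.

[10] X. Fontaine, P. Perrault, M. Valko, and V. Perchet, "Online A-optimal design and active linear regression," arXiv:1906.08509, 2019.

[11] A. Lane, "Adaptive designs for optimal observed Fisher information," arXiv:1712.08499, 2017.

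[12] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Annals of Statistics*, vol. 40, pp. 2239–2265, 2012.

[13] S. Kar and J. M. F. Moura, "Asymptotically efficient distributed estimation with exponential family statistics," arXiv:1301.5047, 2013.

[14] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[15] P. Cuff and L. Zhao, "Coordination using implicit communication," arXiv:1108.3652, 2011.

[16] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," arXiv:1809.08151, 2018.

[17] D. Slepian, "Permutation modulation," *Proceedings of the IEEE*, vol. 53, 1965.

[18] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Transactions on Information Theory*, vol. 21, 1975.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, Sec. 5.7.

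[20] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. Conference on Learning Theory*, 2016.

[21] J. Kiefer, "General equivalence theory for optimum designs (approximate theory)," *Annals of Statistics*, vol. 2, 1974.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
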